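# A short convergence proof for a three-component splitting algorithm for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai and Thuong introduced a splitting algorithm for strongly pseudomonotone equilibrium problems with bifunction $f_1+f_2+f_3$. Under their convexity and continuity assumptions, we give a short proof of its strong convergence when $f_1$ is Lipschitz-type continuous, $f_2$ is Hölder continuous in either variable, and $f_3$ is Hölder continuous in its first variable. The proof uses neither subdifferential calculus nor a lemma on recursive sequences. The step sizes need only tend to zero and have a divergent sum. The original statement also admits an $f_3$ that is Hölder continuous in its second variable alone, a case that the original proof does not treat. An example in the plane shows that the statement is false in that case.

**Mathematics Subject Classification (2010):** 47J25, 65K10, 90C33.

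**Keywords:** Equilibrium problem, splitting algorithm, strong pseudomonotonicity, Hölder continuity.

## 1. Introduction

Equilibrium problems provide a common setting for optimization, variational inequalities and Nash games [3]. Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the problem reads

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \qquad EP(f,C)$$

Many methods for it repeat the proximal step

$$T_\lambda^f(x):=\operatorname{argmin}\Big\{\lambda f(x,y)+\frac12\|y-x\|^2 : y\in C\Big\}. \tag{1.1}$$

For strongly pseudomonotone, Lipschitz-type bifunctions, this iteration converges when the step sizes tend to zero and have a divergent sum; see Hieu [7, Corollary 4.1].

When $f$ is a sum, it may be cheaper to take one step for each summand. Two-component schemes were studied by Anh and Hai [1], Hai and Vinh [6], and Muu, Duc and Le [8]. Hai and Thuong [5, Theorem 3.2] treated $f=f_1+f_2+f_3$, with $f_1$ Lipschitz-type continuous and $f_2,f_3$ partially Hölder continuous with exponents $\tau_2,\tau_3$. Their step sizes satisfy

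$$\sum_k\lambda_k=+\infty,\qquad \sum_k\lambda_k^{2/(2-\tau)}<+\infty,\qquad \tau=\min\{\tau_2,\tau_3\}. \tag{1.2}$$

Their proof, the only one we know, expresses every error as a power of $\lambda_k$. It then rearranges the estimates into a contractive recursion and verifies the hypotheses of a lemma of Xu [12].

We show that this bookkeeping is unnecessary, because it is enough that the error of one iteration be $o(\lambda_k)$. Late in the process, every iteration that ends outside a given ball around the solution has then reduced the squared distance to the solution by a fixed multiple of $\lambda_k$. So the iterates enter the ball and cannot leave it. This shortens the proof and replaces the second condition in (1.2) by the weaker condition $\lambda_k\to0$.

The ingredients are known. The bound on the step lengths and the treatment of $f_1$ are those of [5]. The proximal inequality is standard, and two copies of it are added in [8]. The argument with the ball is classical for the subgradient method; see [11, Chapter 2].

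One hypothesis of [5] needs a correction. Partial Hölder continuity may refer to either variable, but estimate (3.16) of [5] uses Hölder continuity of $f_3$ in the *first* variable. We assume this explicitly. Example 4.1 shows that the theorem is false without it.

Section 2 collects the definitions and three elementary lemmas. Section 3 contains the convergence proof, Section 4 the counterexample, and Section 5 a brief conclusion.

## 2. Preliminaries

Throughout, $g:C\times C\to\mathbb R$ satisfies $g(x,x)=0$, and $g(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$. The minimizer $T^g_\lambda(x)$ therefore exists and is unique for every $\lambda>0$.

**Definition 2.1.** We call $g$ *$\gamma$-strongly pseudomonotone*, where $\gamma>0$, if for all $x,y\in C$,
$$g(x,y)\ge0\ \Rightarrow\ g(y,x)\le-\gamma\|x-y\|^2 .$$

**Definition 2.2.** [1, 5] We call $g$ *$Q$-Lipschitz-type continuous* if for all $x,y,z\in C$,
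$$|g(x,y)+g(y,z)-g(x,z)|\le Q\|x-y\|\,\|y-z\| .$$

**Definition 2.3.** [1, 5] Let $\tau\in(0,1]$. We call $g$ *partially $\tau$-Hölder continuous* if, for some $L>0$, each triple $x,y,z\in C$ satisfies (i) or (ii):

(i) $|g(x,y)-g(z,y)|\le L\|x-z\|^\tau$;

(ii) $|g(x,y)-g(x,z)|\le L\|y-z\|^\tau$.

If (i) holds for all triples, we say that $g$ is *$\tau$-Hölder continuous in the first variable*. If (ii) does, we say the same of the *second variable*.

**Lemma 2.4.** *Let $x\in C$, $\lambda>0$ and $p=T^g_\lambda(x)$. Then*
$$\|p-y\|^2+\|p-x\|^2\le\|x-y\|^2+2\lambda\big(g(x,y)-g(x,p)\big)\quad\forall y\in C. \tag{2.1}$$

*Proof.* The point $p$ minimizes $h:=2\lambda g(x,\cdot)+\|\cdot-x\|^2$ on $C$. For $t\in(0,1)$,
$$h(p)\le h\big((1-t)p+ty\big)\le(1-t)h(p)+th(y)-t(1-t)\|p-y\|^2 .$$
Subtract $h(p)$, divide by $t$ and let $t\to0$. This gives $h(p)+\|p-y\|^2\le h(y)$, which is (2.1). □

**Lemma 2.5.** *If $g$ is partially $\tau$-Hölder continuous with constant $L$, then*
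$$g(x,y)\ge-3L\|x-y\|^\tau\quad\forall x,y\in C.$$

*Proof.* If one alternative holds for all triples, put $z=y$ in (i) or $z=x$ in (ii). The rest of the proof is needed only when the alternative varies with the triple.

Suppose that $g(x,y)=-3a$ with $a>L\|x-y\|^\tau$. A finite, convex, lower semicontinuous function is continuous on segments. Hence there are points $x,u,z,y$, in this order on $[x,y]$, with $g(x,u)=-a$ and $g(x,z)=-2a$. For $w\in\{u,y\}$, the triple $(x,w,z)$ violates (ii), so (i) gives $g(z,w)<g(x,w)+a\le0$. Since $z\in[u,y]$, convexity yields $g(z,z)<0$, a contradiction. □

The last lemma is quoted in [5] from [9]. For completeness we include the usual argument (cf. [2]). It rests on Fan's lemma [4]: *closed sets $G(y)$, $y\in C$, in a Hausdorff topological vector space have a common point if one of them is compact and $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iG(y_i)$ for all $y_1,\dots,y_n\in C$.*

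**Lemma 2.6.** *Let $g$ be $\gamma$-strongly pseudomonotone, and let each $g(\cdot,y)$ be hemicontinuous, that is, continuous along segments of $C$. Then $EP(g,C)$ has exactly one solution $x^*$, and*
$$g(y,x^*)\le-\gamma\|y-x^*\|^2\quad\forall y\in C. \tag{2.2}$$

*Proof.* The sets $G(y):=\{x\in C: g(y,x)+\gamma\|x-y\|^2\le0\}$ are closed and convex. They are bounded because $g(y,\cdot)$ has a continuous affine minorant, so they are weakly compact. If $x=\sum_i t_iy_i$ is a convex combination, then $0\le\sum_i t_ig(x,y_i)$. Thus $g(x,y_i)\ge0$ for some $i$, and $x\in G(y_i)$. Fan's lemma now gives a point $x^*$ satisfying (2.2).

For $y\in C$, $t\in(0,1)$ and $y_t=ty+(1-t)x^*$, we have
$$0\le tg(y_t,y)+(1-t)g(y_t,x^*)\le tg(y_t,y).$$
Dividing by $t$ and letting $t\to0$ gives $g(x^*,y)\ge0$. Any solution $y$ has $g(y,x^*)\ge0$, so it equals $x^*$ by (2.2). □

## 3. Convergence of the three-component splitting algorithm

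Let $f=f_1+f_2+f_3$, where each $f_i:C\times C\to\mathbb R$ vanishes on the diagonal. The assumption and the algorithm below are those of [5].

**Assumption 1.**

**A.1** The functions $f_i(x,\cdot)$ are convex and lower semicontinuous, and the functions $f(\cdot,y)$ are hemicontinuous, for all $x,y\in C$.

**A.2** $f$ is $\gamma$-strongly pseudomonotone.

By Lemma 2.6, $EP(f,C)$ has a unique solution $x^*$.

**Algorithm 3.1.** Given $x^0\in C$ and positive step sizes $\lambda_k$, compute for $k=0,1,\dots$
$$\bar x^k=T^{f_1}_{\lambda_k}(x^k),\qquad \tilde x^k=T^{f_2}_{\lambda_k}(\bar x^k),\qquad x^{k+1}=T^{f_3}_{\lambda_k}(\tilde x^k).$$

**Theorem 3.2.** *Let* **A.1** *and* **A.2** *hold. Let $f_1$ be $Q$-Lipschitz-type continuous, $f_2$ partially $\tau_2$-Hölder continuous, and $f_3$ $\tau_3$-Hölder continuous in the first variable. If*
$$\lambda_k\to0\quad\text{and}\quad\sum_k\lambda_k=+\infty,$$
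*in particular if* (1.2) *holds, then the iterates $x^k$ of Algorithm 3.1 converge strongly to $x^*$.*

*Proof.* By Lemma 2.5, there is $M>0$ with $-f_i(x,y)\le M\|x-y\|^{\tau_i}$ for $i=2,3$. For these $i$ and $p=T^{f_i}_\lambda(x)$, inequality (2.1) with $y=x$ gives
$$\|p-x\|^2\le-\lambda f_i(x,p)\le\lambda M\|p-x\|^{\tau_i}.$$
Since $\tau_i<2$ and $\lambda_k\to0$, both $\|\tilde x^k-\bar x^k\|$ and $\|x^{k+1}-\tilde x^k\|$ tend to zero. Hence so does
$$\delta_k:=M\|\tilde x^k-\bar x^k\|^{\tau_2}+M\|x^{k+1}-\tilde x^k\|^{\tau_3}+|f_3(\tilde x^k,x^*)-f_3(\bar x^k,x^*)| .$$

Put $d_k:=\|x^k-x^*\|$, $r_k:=\|\bar x^k-x^*\|$ and $s_k:=\|\bar x^k-x^k\|$. Add the inequalities (2.1) for the three steps with $y=x^*$, and drop two nonnegative terms on the left. Using the definition of $\delta_k$, then Definition 2.2, then (2.2), we get
$$\begin{aligned}
d_{k+1}^2+s_k^2&\le d_k^2+2\lambda_k\big[f_1(x^k,x^*)-f_1(x^k,\bar x^k)+f_2(\bar x^k,x^*)+f_3(\bar x^k,x^*)+\delta_k\big]\\
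&\le d_k^2+2\lambda_k\big[f(\bar x^k,x^*)+Qs_kr_k+\delta_k\big]\\
&\le d_k^2+2\lambda_k\big[-\gamma r_k^2+Qs_kr_k+\delta_k\big].
\end{aligned}$$
As $2\lambda_kQs_kr_k\le s_k^2+Q^2\lambda_k^2r_k^2$, it follows that
$$d_{k+1}^2\le d_k^2-\lambda_k\big[(2\gamma-Q^2\lambda_k)r_k^2-2\delta_k\big]. \tag{3.1}$$

Fix $\varepsilon>0$. Choose $K$ so that $Q^2\lambda_k\le\gamma$, $4\delta_k\le\gamma\varepsilon^2$ and $\|x^{k+1}-\bar x^k\|\le\varepsilon$ for all $k\ge K$. For such $k$, the inequality $d_{k+1}>2\varepsilon$ forces $r_k>\varepsilon$. Thus (3.1) gives
$$d_{k+1}>2\varepsilon\ \Longrightarrow\ d_{k+1}^2\le d_k^2-\tfrac12\gamma\varepsilon^2\lambda_k. \tag{3.2}$$
Since $\sum_k\lambda_k=+\infty$, the right-hand inequality cannot hold for all $k\ge K$. So $d_m\le2\varepsilon$ for some $m>K$. Moreover, (3.2) shows that $d_{k+1}\le\max\{2\varepsilon,d_k\}$ for all $k\ge K$. Therefore $d_k\le2\varepsilon$ for all $k\ge m$. As $\varepsilon$ was arbitrary, $d_k\to0$. □

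**Remark 3.3.** (a) The step sizes $\lambda_k=(k+1)^{-\alpha}$ are admissible for every $\alpha\in(0,1]$, whereas (1.2) requires $\alpha>1-\tau/2$. In particular, the Hölder exponents need not be known.

(b) Apart from Lemma 2.5, the first-variable condition on $f_3$ was used only for the last term of $\delta_k$. The theorem therefore holds for every partially Hölder continuous $f_3$ such that $f_3(\cdot,x^*)$ is uniformly continuous on $C$.

(c) Taking $f_3=0$ gives the two-component case, with $f_2$ partially Hölder continuous in the full sense of Definition 2.3.

## 4. A counterexample

The following example satisfies every hypothesis of [5, Theorem 3.2] as printed, with $f_3$ Hölder continuous in the second variable, but not its conclusion. It is built on a classical discontinuous convex function; see [10, Section 10].

**Example 4.1.** Let $C:=\{x\in\mathbb R^2: x_1^2\le x_2\le1\}$. Put $\varphi(x):=x_1^2/x_2$ for $x\in C\setminus\{0\}$, and $\varphi(0):=0$. On $C$ we have $0\le\varphi\le1$ and $\varphi(x)=\sup_{t\in\mathbb R}(2tx_1-t^2x_2)$. Hence $\varphi$ is convex and lower semicontinuous, and so continuous on segments. Define
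$$\begin{aligned}
f_1(x,y)&:=8\big(\varphi(y)-\varphi(x)\big)+\langle x,y-x\rangle,\\
f_2(x,y)&:=x_1-y_1,\\
f_3(x,y)&:=\varphi(x)\big(\|y\|-\|x\|\big).
\end{aligned}$$

*The hypotheses hold.* Condition **A.1** follows from the properties of $\varphi$. The bifunction $f_1$ is $1$-Lipschitz-type continuous, because
$$f_1(x,y)+f_1(y,z)-f_1(x,z)=\langle y-x,z-y\rangle .$$
With $L=\tau=1$, the bifunction $f_2$ satisfies both (i) and (ii) for all triples, and $f_3$ satisfies (ii) for all triples.

To check **A.2**, put $\Delta:=\varphi(y)-\varphi(x)$, $\nu:=\|y\|-\|x\|$ and $R:=f(x,y)-8\Delta$. Since norms on $C$ are at most $\sqrt2$, we have
$$|R|\le4\|x-y\|,\qquad |\nu|\le\min\{\sqrt2,\|x-y\|\}.$$
A direct computation gives $f(x,y)+f(y,x)=-\|x-y\|^2-\nu\Delta$. Substituting $\Delta=(f(x,y)-R)/8$, we find that $f(x,y)\ge0$ implies
$$f(y,x)=-\|x-y\|^2-\Big(1+\frac\nu8\Big)f(x,y)+\frac{\nu R}{8}\le-\frac12\|x-y\|^2 .$$

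*The origin is a fixed point of the iteration.* Let $x^k=0$, and let $\lambda_k>0$ be arbitrary. Since $f_1(0,y)=8\varphi(y)\ge0$, we get $\bar x^k=0$.

Next, $\tilde x^k$ minimizes $-\lambda_ky_1+\frac12\|y\|^2$ on $C$. The minimum is negative, as the points $(t,t^2)$ with small $t>0$ show. Hence $0<\|\tilde x^k\|$. Also $\|\tilde x^k\|\le\lambda_k$, because $\tilde x^k$ is the projection of $(\lambda_k,0)$ onto $C$ and $0\in C$. Lowering $y_2$ to $y_1^2$ preserves feasibility and reduces the objective, so $\tilde x^k$ lies on the parabola $y_2=y_1^2$. Thus $\varphi(\tilde x^k)=1$.

Up to a constant, the third step therefore minimizes
$$\lambda_k\|y\|-\langle\tilde x^k,y\rangle+\tfrac12\|y\|^2 .$$
This function is at least $\frac12\|y\|^2$ and vanishes at the origin, so $x^{k+1}=0$.

*The origin is not the solution.* For $y=(1/16,1)\in C$,
$$f(0,y)=8\varphi(y)-y_1=-\tfrac1{32}<0 .$$

Consequently, for every choice of step sizes, Algorithm 3.1 started at $x^0=0$ fails to converge to the solution.

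## 5. Conclusion

With $f_3$ Hölder continuous in its first variable, as the original proof also requires, the theorem of Hai and Thuong follows from three copies of the proximal inequality and the implication (3.2). The same argument covers all vanishing step sizes with a divergent sum. Hölder continuity of $f_3$ in the second variable alone is not sufficient, even when $f_2$ is linear.
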